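# Draw-and-Select: An asymptotically optimal mechanism for private selection under every divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

In *differentially private selection*, a mechanism must return one of $n$ candidates whose quality score is nearly maximal. We determine the optimal worst-case expected error, to first order as $n\to\infty$, under every privacy definition that bounds $f$-divergences. This includes approximate, Rényi, concentrated and Gaussian differential privacy. One mechanism is optimal for all of them: it runs the exponential mechanism with a uniformly random parameter. Asymptotically, no equally accurate mechanism has a smaller privacy loss in any divergence, or after any fixed number of adaptive compositions. In the high-privacy regime, it affords three times as many selections as the exponential mechanism and twelve times as many as permute-and-flip. We also show that the ordinary exponential mechanism is optimal in every divergence for high-probability error, find the sharp error of top-$k$ selection, and construct a mechanism that is optimal to first order near every score vector.

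## 1 Introduction

Many private algorithms repeatedly choose a high-scoring item from a list, and the standard tool for this step is the exponential mechanism [18]. McKenna and Sheldon [17] showed that it can be improved. Their permute-and-flip mechanism has the same pure privacy guarantee and is at least as accurate on every input. They asked how much such improvements help inside larger algorithms, and what optimal mechanisms look like beyond their average over a bounded lattice.

Two obstacles limit permute-and-flip. Its worst-case advantage disappears as the number of candidates grows. Moreover, larger algorithms are usually analyzed with Rényi or concentrated privacy, where the exponential mechanism is the cheaper of the two [8, 11]. For these definitions, the known lower bounds [3, 23] are tight only up to unspecified constants, so they do not tell us which mechanism to use. It is not even clear that different definitions should lead to the same mechanism.

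We show that they do. The *draw-and-select mechanism* draws the parameter of the exponential mechanism uniformly between zero and its usual value. Although the parameter can only decrease, the standard bound on expected error holds unchanged. Our main result is a converse: as $n\to\infty$, every mechanism that meets this bound leaks at least as much as draw-and-select in **every** $f$-divergence. The minimax error under any such privacy requirement is therefore given by an explicit formula. The converse needs no symmetry or monotonicity assumption.

The proof shows that, on suitable random scores, an arbitrary mechanism leaks as much as a mixture of exponential mechanisms with the same distribution of errors. This principle also settles, to first order, adaptive composition, high-probability error, top-$k$ selection, and optimality near individual score vectors. The guarantees of draw-and-select hold for every $n$, while all of our optimality statements are asymptotic.

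## 2 Preliminaries

### 2.1 Differential Privacy

A *generator* is a convex function $f:(0,\infty)\to\mathbb R$ with $f(1)=0$. Its divergence is $D_f(P\|Q)=\sum_r Q_r f(P_r/Q_r)$. An equivalent expression, which also covers zero probabilities, is

$$D_f(P\|Q)=\sum_r\sup\{uP_r-wQ_r:\ ux-w\le f(x)\text{ for all }x>0\}.\tag{1}$$

These divergences are nonnegative, jointly convex, and cannot increase under post-processing.

**Definition 1 (Privacy loss).** The privacy loss of a mechanism $\mathcal M$ with respect to $f$ is

$$L_f(\mathcal M)=\sup_{q\sim q'}D_f(\mathcal M(q)\,\|\,\mathcal M(q')),$$

where $q\sim q'$ ranges over neighboring inputs. A *privacy requirement* is any family of constraints $L_f(\mathcal M)\le\kappa_f$.

The usual definitions are all of this form.

- $(\epsilon,\delta)$-differential privacy uses $f(x)=(x-e^\epsilon)_+$ and $\kappa_f=\delta$.
- $(\alpha,\tau)$-Rényi privacy [19], for $\alpha>1$, uses $f(x)=x^\alpha-1-\alpha(x-1)$ and $\kappa_f=e^{(\alpha-1)\tau}-1$.
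- $\rho$-zero-concentrated privacy (zCDP) [6] is $(\alpha,\rho\alpha)$-Rényi privacy for all $\alpha>1$.
- Gaussian privacy [12] is $(\epsilon,\delta(\epsilon))$-privacy for all $\epsilon\ge0$, for a particular positive decreasing curve $\delta(\cdot)$.

### 2.2 Private Selection

We use the model of [17]. A mechanism is a measurable randomized map from score vectors $q\in\mathbb R^n$ to candidates $r\in\{1,\dots,n\}$. Two vectors are neighbors if $\|q-q'\|_\infty\le\Delta$. With $q_*=\max_r q_r$, the error is

$$\mathcal E(\mathcal M,q)=q_*-q_{\mathcal M(q)}.$$

We scale the scores so that $2\Delta=1$. For general $\Delta$, multiply every error by $2\Delta$. We write $\ell=\log n$. Unless stated otherwise, $o(1)$ refers to $n\to\infty$ with all other parameters fixed.

### 2.3 Exponential Mechanism

**Definition 2 (Exponential mechanism).** The exponential mechanism with *rate* $a\ge0$, denoted $\mathcal M_{EM}^a$, returns $r$ with probability proportional to $e^{aq_r}$.

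It is $a$-differentially private, and its two standard utility guarantees [4, 18] are

$$\mathbb E[\mathcal E(\mathcal M^a_{EM},q)]\le \frac{\ell}{a},\qquad \Pr\Big[\mathcal E(\mathcal M^a_{EM},q)\ge\frac{\ell+t}{a}\Big]\le e^{-t}.\tag{2}$$

Its privacy loss is determined by pairs of two-point distributions. For $a>0$ and $0\le h\le a$, define

$$p(a,h)=\frac{e^h-1}{e^a-1},\qquad d_f(a,h)=p(a,h)\,f(e^{a-h})+(1-p(a,h))\,f(e^{-h}).$$

Then $d_f(a,h)$ is the divergence of the pair whose two likelihood ratios are $e^{a-h}$ and $e^{-h}$. Set $c_f(0)=0$ and

$$c_f(a)=\max_{0\le h\le a}d_f(a,h),\qquad \bar c_f(\eta)=\frac1\eta\int_0^\eta c_f(a)\,da .$$

The next statement is the bounded-range analysis of [11, 13] in our notation.

**Proposition 1.** *If all ratios $P_r/Q_r$ lie in an interval $[z,ze^a]$, then $D_f(P\|Q)\le c_f(a)$. The function $c_f$ is continuous and nondecreasing, and $L_f(\mathcal M_{EM}^a)=c_f(a)$ for all $n\ge2$.*

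## 3 Draw-and-Select Mechanism

Draw-and-select adds one line to the exponential mechanism and keeps its linear running time.

> **Algorithm 1: Draw-and-Select, $\mathcal M_{DS}^\eta(q)$**
>
> 1. Draw $A$ uniformly from $[0,\eta]$.
> 2. Return $r$ with probability proportional to $e^{Aq_r}$.

**Theorem 1.** *The mechanism $\mathcal M_{DS}^\eta$ is $\eta$-differentially private, and $L_f(\mathcal M^\eta_{DS})\le\bar c_f(\eta)$ for every generator $f$. For every $q\in\mathbb R^n$,*

$$\mathbb E[\mathcal E(\mathcal M_{DS}^\eta,q)]=\frac1\eta\log\frac{n}{\sum_re^{\eta(q_r-q_*)}}\le\frac\ell\eta .$$

Thus the error guarantee is that of the largest rate, while the privacy loss is averaged over all rates. Complete proofs are in the appendix.

### 3.1 Derivation

Let $e_q(a)=\mathbb E[\mathcal E(\mathcal M^a_{EM},q)]$. Differentiation gives $e_q(a)=-\frac{d}{da}\log\sum_re^{a(q_r-q_*)}$. If $n_*$ candidates attain the maximum score, it follows that

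$$\int_0^\eta e_q(a)\,da=\log\frac{n}{\sum_re^{\eta(q_r-q_*)}}\le\log\frac n{n_*}.\tag{3}$$

The function $e_q$ is nonincreasing, since its derivative is minus a variance. The first bound in (2) says that the rectangle of width $a$ and height $e_q(a)$ has area at most $\ell$. Equation (3) says that the *entire area under the curve* is at most $\ell$. A score vector can therefore be a worst case for one rate, but not for many different rates at once.

This suggests randomizing the rate, and it also identifies the distribution to use. Suppose one candidate leads all the others by $\ell/a$. For large $n$, a rate above $a$ finds the leader and a rate below $a$ misses it. To keep the expected error near $\ell/\eta$ on all such vectors, we need

$$\Pr[A<a]\le a/\eta\quad\text{for all }a.$$

Lower rates leak less in every divergence, so we should make all of these constraints tight. This gives the uniform distribution.

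## 4 Comparison with Exponential Mechanism and Permute-and-Flip

Permute-and-flip, $\mathcal M_{PF}^\eta$, visits the candidates in random order and stops at $r$ with probability $e^{\eta(q_r-q_*)}$. It is $\eta$-differentially private and has expected error at most $\ell/\eta$ [17]. All three mechanisms thus have the same pure privacy parameter and the same bound on expected error. Their Rényi parameters, which add under composition, are quite different.

**Proposition 2.** *For all $n$, $\eta>0$ and $\alpha>1$, the mechanism $\mathcal M^\eta_{DS}$ satisfies $(\alpha,\tau)$-Rényi privacy with*

$$\tau=\frac{\alpha\eta^2}{24}+\frac{\alpha^2(\alpha-1)\eta^4}{512}.$$

*For fixed $\alpha$ and $n\ge2$, as $\eta\to0$, the smallest valid $\tau$ is $(1+o(1))\,\alpha\eta^2/8$ for $\mathcal M^\eta_{EM}$ and at least $(1-o(1))\,\alpha\eta^2/2$ for $\mathcal M^\eta_{PF}$.*

When a fixed Rényi budget is divided among many selections, draw-and-select can therefore perform asymptotically three times as many as the exponential mechanism, and twelve times as many as permute-and-flip.

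### 4.1 Analysis of Worst-Case Error

The bound $\ell/\eta$ is tight to first order for all three mechanisms, by Corollary 1 below applied to pure privacy. For finite $n$, lower-order terms matter. Maximizing the worst-case formula in [17] shows that the exponential mechanism has worst-case expected error $W((n-1)/e)/\eta$, where $W$ is the Lambert function. At the same leading-order Rényi cost, draw-and-select can use the parameter $\sqrt3\,\eta$. The resulting worst-case errors, multiplied by $\eta$, are:

| $n$ | $2$ | $2^{10}$ | $2^{20}$ | $n\to\infty$ |
|---|---|---|---|---|
| Exponential mechanism | 0.28 | 4.44 | 10.51 | $\sim\ell$ |
| Draw-and-select | 0.40 | 4.00 | 8.00 | $\ell/\sqrt3$ |

Unlike permute-and-flip, draw-and-select does not improve on the exponential mechanism at every input. It also has heavier error tails, because $A$ may be close to zero.

**Remark.** Light tails can be restored cheaply by using the rate $\max\{A,\theta\eta\}$, where $0<\theta<1$. The expected error can only decrease, and the tail bound in (2) holds with $a=\theta\eta$. The leading Rényi term grows by the factor $1+2\theta^3$.

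## 5 Optimality of Draw-and-Select

Section 3.1 considered only rates chosen without looking at the data. A general mechanism might estimate the gaps between scores, discard poor candidates, or use some other kind of noise. Our main theorem shows that none of this reduces the privacy loss for large $n$.

**Theorem 2 (Optimality in every divergence).** *Fix $\eta>0$. Let $\mathcal M_n$ be any mechanisms on $n$ candidates with*

$$\sup_q\mathbb E[\mathcal E(\mathcal M_n,q)]\le(1+o(1))\frac\ell\eta .$$

*Then for every generator $f$,*

$$\liminf_{n\to\infty}L_f(\mathcal M_n)\ge\bar c_f(\eta).$$

Together with Theorem 1, this gives the minimax error under any privacy requirement.

**Corollary 1.** *Given a privacy requirement, let*

$$\eta^*=\sup\{\eta>0:\ \bar c_f(\eta)\le\kappa_f\text{ for every constraint}\},$$

*and suppose $0<\eta^*<\infty$. The smallest worst-case expected error of a mechanism meeting the requirement is $(1+o(1))\,\ell/\eta^*$, and $\mathcal M_{DS}^{\eta^*}$ attains it.*

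For example, under $(\epsilon,\delta)$-differential privacy with $\epsilon>0$ and $0\le\delta<1$, the value $\eta^*\ge\epsilon$ solves

$$\frac1\eta\int_\epsilon^\eta\frac{(e^{a/2}-e^{\epsilon/2})^2}{e^a-1}\,da=\delta.\tag{4}$$

As $\delta\to0$, this gives $\eta^*-\epsilon\sim\big(12\,\delta\epsilon(1-e^{-\epsilon})\big)^{1/3}$.

Theorem 2 follows from a more detailed statement, which attaches a privacy cost to each value of the error.

**Proposition 3 (Price of accuracy).** *Let $a:[0,\infty)\to[0,\infty)$ be nonincreasing, with bounded support and $\int_0^\infty a(y)\,dy<1$. There are distributions $\pi_n$ on $\mathbb R^n$ such that, for every generator $f$ and uniformly over all mechanisms $\mathcal M$,*

$$L_f(\mathcal M)\ge\mathbb E\Big[c_f\big(a(\mathcal E(\mathcal M,q)/\ell)\big)\Big]-o(1),\qquad q\sim\pi_n.$$

*Proof (Sketch).* Take independent integer scores whose probabilities decay by a factor $e^{a}$ per level. Raise each score by one, independently with probability $p$. Up to a common shift, the old and new vectors are neighbors.

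A mechanism run on the old scores returns a raised candidate with probability $p$. On the new scores, Bayes' rule multiplies these odds by $e^a$, *whichever candidate is returned*, unless it lies at the bottom level. This is the pair of distributions that defines $c_f(a)$.

We now let the decay rate vary slowly, so that it is about $a(y)$ at distance $y\ell$ below the top. The integral condition ensures that $n$ candidates suffice to fill all the levels. Finally, we randomize the score distribution itself, so that the mechanism chooses nearly the same mixture of levels on the old and new vectors. ∎

To obtain Theorem 2, we choose $a(\cdot)$ so that the price $c_f(a(y))$ decreases linearly in $y$. A bound on the expected error then becomes a bound on the expected price.

Because Theorem 2 covers every generator, it extends to composition. Suppose an adversary chooses $k$ neighboring pairs, each after seeing the previous outputs. Let $\delta_k(\mathcal M,\epsilon)$ be the least $\delta$ for which the $k$ runs of $\mathcal M$ are $(\epsilon,\delta)$-differentially private against all such adversaries.

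**Theorem 3 (Optimality under composition).** *Under the hypothesis of Theorem 2, for every fixed $k\ge1$ and $\epsilon\ge0$,*

$$\delta_k(\mathcal M_n,\epsilon)\ge\delta_k(\mathcal M_{DS}^\eta,\epsilon)-o(1).$$

Proposition 3 also shows that the second guarantee in (2), in contrast to the first, cannot be obtained more cheaply.

**Theorem 4 (High-probability error).** *Fix $\eta>0$ and $\beta\in[0,1)$. Suppose that*

$$\sup_q\Pr[\mathcal E(\mathcal M_n,q)>(1+o(1))\,\ell/\eta]\le\beta+o(1).$$

*Then $\liminf_n L_f(\mathcal M_n)\ge(1-\beta)\,c_f(\eta)$ for every generator $f$. This is attained by the exponential mechanism with rate $\eta$ with probability $1-\beta$, and rate $0$ otherwise.*

## 6 Top-$k$ Selection and Instance Optimality

### 6.1 Top-$k$ Selection

A top-$k$ mechanism returns a set of $k$ candidates. Its error is the sum of the $k$ largest scores minus the sum of the returned scores. Such a mechanism may choose its candidates jointly, so Theorem 3 does not apply to it. Nevertheless, joint selection gives no first-order advantage.

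**Theorem 5.** *Suppose $k\to\infty$, $n/k\to\infty$ and $\rho/k\to0$. The smallest worst-case expected error of a $\rho$-zCDP top-$k$ mechanism is*

$$(1+o(1))\;k\log\frac nk\,\sqrt{\frac{k}{24\rho}} .$$

*It is attained by $k$ rounds of draw-and-select without replacement, with a cap on the sum of the squared rates. The lower bound needs only that the Kullback–Leibler divergence between neighbors is at most $\rho$.*

The corresponding guarantee for $k$ rounds at a fixed rate has $8$ in place of $24$.

### 6.2 Instance Optimality

We may also ask for the best mechanism near a particular score vector, or for a loss other than the mean error. Define the *profile* of $q$ by

$$g_q(y)=\frac1\ell\log\#\{r:\ q_*-q_r\le y\ell\},\qquad y\ge0.$$

Call $q$ and $\tilde q$ *$\zeta$-similar* if, for all $y\in[0,1/\zeta]$,

$$g_q(y)\le g_{\tilde q}(y+\zeta)+\zeta\quad\text{and}\quad g_{\tilde q}(y)\le g_q(y+\zeta)+\zeta.$$

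Some neighborhood of $q$ is needed in any comparison, since a constant mechanism can be perfect on $q$ itself.

For a continuous nondecreasing loss $\lambda:[0,\infty)\to[0,1]$, define the risk $R(\mathcal M,q)=\mathbb E[\lambda(\mathcal E(\mathcal M,q)/\ell)]$. Call a privacy requirement *soft* if every $\kappa_f$ is positive and $\sup_f|f(x)|/\kappa_f<\infty$ for each $x>0$. With positive parameters, all four examples in Section 2.1 are soft. Pure privacy is not.

**Theorem 6 (Instance optimality).** *Fix a soft requirement, a loss $\lambda$, and $\zeta\in(0,1)$. For all sufficiently large $n$, there is a mechanism $\mathcal M^*$ meeting the requirement with the following property. For every $q$, and every $\mathcal M$ meeting the same requirement, some $\tilde q$ that is $\zeta$-similar to $q$ satisfies*

$$R(\mathcal M^*,q)\le R(\mathcal M,\tilde q)+\zeta .$$

The competitor may be designed with knowledge of $q$, and no constant factor is lost in either privacy or error. The theorem measures errors on the scale $\log n$, and does not distinguish among errors of smaller order.

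The mechanism $\mathcal M^*$ is an adaptive version of draw-and-select. It estimates the profile at vanishing privacy cost, draws a rate and a threshold from a distribution suited to the estimate, and runs an exponential mechanism that suppresses scores below the threshold.

## 7 Related Work

McKenna and Sheldon [17] proved optimality results for permute-and-flip under pure privacy, among regular mechanisms on a lattice of scores. Ding et al. [10] identified it with report noisy max using exponential noise. Aldà and Simon [1] studied the average-case optimality of the exponential mechanism. The pure privacy case of Corollary 1 follows from the standard packing argument and is not new.

The bounded-range property is due to Durfee and Rogers [13]. Dong, Durfee and Rogers [11] reduced it to the two-point pairs of Section 2.3 and gave a recursion for optimal adaptive composition, which we adapt to prove Theorem 3. Cesar and Rogers [8] showed that $\mathcal M_{EM}^a$ is $a^2/8$-zCDP, and Harrison and Manurangsi [16] found the exact parameter. These works calculate the privacy loss of a given class of mechanisms, whereas we minimize over all mechanisms of a given accuracy.

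The closest lower bounds are those of Bafna and Ullman [3] and Steinke and Ullman [23], which build on fingerprinting [7]. The latter established the order of the top-$k$ error by correlating the output with one individual's data under a concentrated prior. Our arguments use the same idea. The new ingredients are a prior with a varying decay rate and a test adapted to the level of the selected score. Their bounds hold for mechanisms that see a raw dataset of bounded size, while ours are stated in the score model. A related invariance of exponentially distributed levels under independent increments appears in work on competing particles [22].

Identity (3) is known in statistics as thermodynamic integration [14]. Randomizing the scale of Laplace noise to improve utility was proposed in [20]. Ghosh, Roughgarden and Sundararajan [15] found one counting mechanism that is optimal for many losses under a fixed privacy definition. Theorem 2 instead fixes the loss and varies the privacy definition.

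Theorem 6 uses a local minimax benchmark, in the spirit of Asi and Duchi [2]. Its thresholding step is related to the large margin mechanism [9] and the restricted exponential mechanism [5].

## 8 Conclusions and Open Questions

For many candidates, the minimax selection mechanism depends on how accuracy is measured, but not on which divergence measures privacy. A uniformly random rate is optimal for expected error, and a fixed rate is optimal for error with probability tending to one. Three questions remain open.

1. Our lower bounds converge slowly. What is the second-order term of the minimax error, and which mechanism is best under Rényi privacy for moderate $n$?
2. The mechanism of Theorem 6 searches a very large, though fixed, family of profiles. Is there a practical mechanism with the same guarantee?
3. Any analysis that uses only the expected-error bound in (2) applies to draw-and-select. How much does it help on real instances of query release or synthetic data generation?

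## A Proofs for Sections 2–4

**Proof of Proposition 1.** The ratio $P_r/Q_r$ has mean one under $Q$, so $z=e^{-h}$ for some $h\in[0,a]$. On $[e^{-h},e^{a-h}]$, the function $f$ lies below its chord. The expectation of the chord is its value at $1$, which is $d_f(a,h)$. This proves the first claim.

Applying that claim to the two-point pairs with a smaller rate shows that $c_f$ is nondecreasing. Continuity at $a>0$ follows by writing $h=\theta a$ with $\theta\in[0,1]$. At zero, use $0\le c_f(a)\le\max\{f(e^a),f(e^{-a})\}$.

On neighboring inputs, the likelihood ratios of $\mathcal M^a_{EM}$ are proportional to $e^{a(q_r-q'_r)}$. Hence $L_f(\mathcal M_{EM}^a)\le c_f(a)$. For the reverse inequality, take $0<h<a$ and scores under which candidate 1 has probability $p(a,h)$. Raising its score by $1/2$ and lowering all others by $1/2$ produces the divergence $d_f(a,h)$. ∎

**Proof of Theorem 1.** A mixture of $\eta$-differentially private mechanisms is $\eta$-differentially private. The bound on $L_f$ follows from Proposition 1 and joint convexity. The error formula is (3) divided by $\eta$. ∎

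**Proof of Proposition 2.** Let $f$ be the Rényi generator, let $s=\alpha(\alpha-1)\eta^2/8$, and let $U$ be uniform on $[0,1]$. Since $\mathcal M_{EM}^a$ is $a^2/8$-zCDP [8],

$$1+\bar c_f(\eta)\le\mathbb E[e^{sU^2}]\le e^{s/3+s^2/8}.$$

The second inequality is Hoeffding's lemma. Taking logarithms and dividing by $\alpha-1$ gives the stated $\tau$.

As $\eta\to0$, Taylor's theorem gives $d_f(\eta,h)=\frac12\alpha(\alpha-1)h(\eta-h)+o(\eta^2)$, uniformly in $h$. Maximizing over $h$ proves the claim for the exponential mechanism.

For permute-and-flip, send all but two scores to $-\infty$. A tie gives the distribution $(\frac12,\frac12)$, and a neighboring vector with gap one gives $(1-\frac12e^{-\eta},\frac12e^{-\eta})$. Their divergence is

$$\tfrac12f(2-e^{-\eta})+\tfrac12f(e^{-\eta})=(1+o(1))\,\alpha(\alpha-1)\eta^2/2.\qquad∎$$

## B Proofs for Section 5: Optimality of Draw-and-Select

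We first prove a lemma that also serves Theorem 6. We then deduce Proposition 3 and the remaining results of Section 5.

We use the following standard fact [21, Theorem 10.6]: a pointwise bounded family of convex functions on $(0,\infty)$ is uniformly bounded and uniformly Lipschitz on each compact interval.

### B.1 The Main Lemma

**Lemma 1.** *Let $b:[0,\infty)\to(0,\infty)$ be Lipschitz, and constant on $[Y,\infty)$ for some $Y>0$. Put $G(x)=\int_0^xb$, and define $x_*$ by $G(x_*)=1$. There are distributions $\pi_n$ on $[0,\infty)^n$ such that the following hold for $q\sim\pi_n$.*

*(a) In probability, $q_*/\ell\to x_*$. For each fixed $x\in[0,x_*)$, also in probability,*

$$\frac1\ell\log\#\{r:q_r\ge x\ell\}\to1-G(x).$$

*(b) Fix $\xi_0>0$. For every mechanism $\mathcal M$, writing $\xi=q_{\mathcal M(q)}/\ell$,*

$$L_f(\mathcal M)\ge\mathbb E\big[c_f(b(\xi))\,\mathbf 1\{\xi\ge\xi_0\}\big]-o(1).$$

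*The $o(1)$ is uniform over $\mathcal M$, and over $f$ in any pointwise bounded family of generators.*

*Proof.* Let $b_{\min}>0$ and $B$ be the minimum and maximum of $b$.

**Step 1: The prior.** Set $K=\lceil\ell^{1/4}\rceil$, $T=\ell^{1/2}$, and $x_i=iY/K$ for $0\le i\le K$. For $t=(t_0,\dots,t_K)$, let $h_t$ be the function with $h_t(0)=0$ and $h_t(x_i)=t_i$ for $i\ge1$ that is linear between these points and constant after $Y$. For integers $j\ge0$, define

$$H_t(j)=\sum_{i=0}^{j-1}b(i/\ell)+h_t(j/\ell).$$

Uniformly in $j$ and in $t\in[0,2T]^{K+1}$,

$$H_t(j+1)-H_t(j)=b(j/\ell)+O(\ell^{-1/4}),\qquad H_t(j)=\ell\,G(j/\ell)+O(T).\tag{5}$$

For large $n$, the sequence $H_t$ therefore increases from $H_t(0)=0$ to infinity. Let $Z_1,\dots,Z_n$ be independent standard exponential variables, and put

$$X_r(t)=\max\{j:H_t(j)\le Z_r\},\qquad q_r(t)=X_r(t)+t_0 .$$

Let $\pi_n$ be the law of $q(t)$ when $t$ is uniform on $[0,T]^{K+1}$ and independent of $Z$.

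Given $t$, the number of scores at least $x\ell$ is binomial with mean $n^{1-G(x)+o(1)}$, by (5). Chebyshev's inequality for $x<x_*$ and Markov's inequality for $x>x_*$ prove (a).

For (b), fix $\mathcal M$, $f$, and an integer $m\ge2$. Below, constants in $O(\cdot)$ depend only on $b$, $Y$ and a Lipschitz constant of $f$ on $[e^{-B-1},e^{B+1}]$. The $o(1)$ terms may also depend on $m$. Let $\nu$ be the law of $X_r(t)/\ell$ for the selected candidate $r=\mathcal M(q(t))$.

**Step 2: Choosing a perturbation.** For each $x$, let $h^*(x)$ maximize $d_f(b(x),\cdot)$. This function need not be continuous, so we approximate it outside a set of small $\nu$-measure.

Write $I_i=[x_{i-1},x_i)$. For some residue $\sigma$ modulo $m$, the intervals $I_i$ with $i\equiv\sigma$ have total $\nu$-measure at most $1/m$. For $1\le i\le K$, let $i'$ be the largest element of $\{1,\dots,i\}$ that equals $1$ or is congruent to $\sigma$. Define

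$$s_0=\tfrac12,\qquad s_i=(1-1/m)\,h^*(x_{i'}),\qquad h=h_s.$$

Each value $h(x)$ is a convex combination of zero and values of $(1-1/m)h^*$ at points within $(m+1)Y/K$ of $\min\{x,Y\}$. For large $n$, this gives

$$0\le h(x)\le b(x)-\frac{b_{\min}}{2m}\quad\text{for all }x\ge0.\tag{6}$$

Outside $I_1$ and the intervals with $i\equiv\sigma$, there is no interpolation: $h(x)=(1-1/m)h^*(x')$ for a single such point $x'$. Now $d_f(a,h)$ is nonnegative and Lipschitz on $\{b_{\min}\le a\le B,\ 0\le h\le a\}$, and $c_f$ is Lipschitz on $[b_{\min},B]$. Therefore

$$\int d_f(b(x),h(x))\,d\nu\ \ge\int_{x\ge x_1}c_f(b(x))\,d\nu-O(1/m)-o(1).\tag{7}$$

**Step 3: A neighboring pair.** Using the same $Z$, let $X'=X(t)$, $X=X(t+s)$ and $V=X'-X$. By (5) and (6), for large $n$,

$$H_t(j)\le H_{t+s}(j)=H_t(j)+h(j/\ell)\le H_t(j+1).$$

Hence $V\in\{0,1\}^n$. Since $q_r(t)-q_r(t+s)=V_r-\frac12$, the vectors $q(t)$ and $q(t+s)$ are neighbors.

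Write $p(x)=p(b(x),h(x))$, and $z_v(x)=e^{vb(x)-h(x)}$ for $v\in\{0,1\}$. Note that $pz_1+(1-p)z_0=1$. Both $b$ and $h$ change by $o(1)$ over a distance $1/\ell$.

Let $x=j/\ell$. Given $t$ and $X'$ with $X'_r=j$, the variable $Z_r$ is exponential conditioned on $[H_t(j),H_t(j+1))$. We have $V_r=1$ exactly on the initial segment of length $h(x)$. By (5),

$$\Pr[V_r=1\mid t,X']=\frac{1-e^{-h(x)}}{1-e^{-b(x)}}+o(1)=p(x)z_1(x)+o(1).\tag{8}$$

Given instead $t$ and $X$ with $X_r=j$, it is conditioned on $[H_{t+s}(j),H_{t+s}(j+1))$. Now $V_r=1$ exactly on the final segment of length $h(x+1/\ell)$, so

$$\Pr[V_r=1\mid t,X]=\frac{e^{h(x)}-1}{e^{b(x)}-1}+o(1)=p(x)+o(1).\tag{9}$$

Both estimates are uniform in $t$, $r$ and $j\ge0$.

**Step 4: The test.** Take supporting lines of $f$ at equally spaced points of $[e^{-B},e^B]$, including the endpoints, with spacing at most $1/m$. Interpolate their coefficients linearly. This gives bounded Lipschitz functions $u,w$ on that interval such that

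$$u(z)y-w(z)\le f(y)\ \text{ for all }y>0,\qquad u(z)z-w(z)\ge f(z)-O(1/m).$$

Put $z^{(r)}=z_{V_r}(X_r/\ell)$. By (1), for every value of $(t,Z)$,

$$L_f(\mathcal M)\ge\sum_r\Pr[\mathcal M(q(t))=r]\,u(z^{(r)})-\sum_r\Pr[\mathcal M(q(t+s))=r]\,w(z^{(r)}),$$

where the probabilities are over the coins of $\mathcal M$. In the first sum, replacing $z^{(r)}$ by $z_{V_r}(X'_r/\ell)$ costs $o(1)$.

The probabilities in the first sum depend only on $(t,X')$, and those in the second only on $(t,X)$. Taking expectations and applying (8) and (9) gives

$$L_f(\mathcal M)\ge\int\big[pz_1u(z_1)+(1-p)z_0u(z_0)\big]d\nu-\int\big[p\,w(z_1)+(1-p)\,w(z_0)\big]d\nu_s-o(1).$$

Here $\nu_s$ is defined like $\nu$, with $t+s$ in place of $t$. The total variation distance between $\nu$ and $\nu_s$ is at most that between the laws of $t$ and $t+s$. The latter is at most $\sum_is_i/T=O(K/T)=o(1)$. We may therefore replace $\nu_s$ by $\nu$ and combine the integrals:

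$$L_f(\mathcal M)\ge\int\big[pf(z_1)+(1-p)f(z_0)\big]d\nu-O(1/m)-o(1).$$

The integrand is $d_f(b(x),h(x))$, so (7) applies. Finally, $x_1\to0$, and $\xi$ differs from the selected value of $X_r(t)/\ell$ by at most $T/\ell=o(1)$. Thus

$$L_f(\mathcal M)\ge\mathbb E[c_f(b(\xi))\mathbf 1\{\xi\ge\xi_0\}]-O(1/m)-o(1).$$

Letting $n\to\infty$ and then $m\to\infty$ proves (b). None of the error bounds depends on $\mathcal M$, and they depend on $f$ only through the stated Lipschitz constant. ∎

### B.2 Consequences

**Proof of Proposition 3.** Choose $Y>1$ so that $a$ vanishes on $[Y-1,\infty)$. The function $a_0(x)=a((Y-x)_+)$ is nondecreasing, zero on $[0,1]$, and constant after $Y$. For $\gamma>0$, put

$$b(x)=\gamma+\frac1\gamma\int_x^{x+\gamma}a_0(x')\,dx'.$$

Then $b\ge a_0$, and $b$ satisfies the hypotheses of Lemma 1. Moreover $G(Y)\le\int_0^\infty a+\gamma(Y+a(0))$, which is less than one for small $\gamma$.

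By Lemma 1(a), we have $q_*\ge Y\ell$ with probability $1-o(1)$. On this event $\mathcal E/\ell\ge(Y-\xi)_+$, and so

$$a(\mathcal E/\ell)\le a_0(\xi)\le b(\xi)\mathbf 1\{\xi\ge1\}.$$

The claim follows from Lemma 1(b), since $c_f$ is nondecreasing and $c_f(a(\cdot))$ is bounded. ∎

**Proof of Theorem 2.** Write $c=c_f$, and fix any

$$C>C_0:=\int_0^\eta(c(\eta)-c(s))\,ds.$$

Let $a(y)$ be the length of the interval $\{s\in[0,\eta]:c(s)<c(\eta)-Cy\}$. This function is nonincreasing and has bounded support. Fubini's theorem gives $\int_0^\infty a=C_0/C<1$.

Since $c$ is continuous and nondecreasing, $c(a(y))\ge c(\eta)-Cy$ for all $y\ge0$. Proposition 3 now yields

$$L_f(\mathcal M_n)\ge c(\eta)-\frac C\ell\,\mathbb E[\mathcal E(\mathcal M_n,q)]-o(1)\ge c(\eta)-\frac C\eta-o(1).$$

Let $C$ decrease to $C_0$, and note that $c(\eta)-C_0/\eta=\bar c_f(\eta)$. ∎

**Proof of Corollary 1.** Each $\bar c_f$ is continuous and nondecreasing. By Theorem 1, $\mathcal M_{DS}^{\eta^*}$ meets the requirement with error at most $\ell/\eta^*$.

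Suppose that for some $\eta>\eta^*$, error $\ell/\eta$ were achievable for infinitely many $n$. Use $\mathcal M_{DS}^\eta$ for the other values of $n$. Theorem 2 would then give $\bar c_f(\eta)\le\kappa_f$ for every constraint, contradicting the definition of $\eta^*$.

For (4), take $f(x)=(x-e^\epsilon)_+$. Then

$$d_f(a,h)=\frac{(e^h-1)(e^{a-h}-e^\epsilon)_+}{e^a-1}.$$

This vanishes for $a\le\epsilon$. For $a>\epsilon$, it is maximized at $h=(a-\epsilon)/2$, where it equals the integrand in (4). As $a\downarrow\epsilon$, that integrand is asymptotic to $(a-\epsilon)^2/(4(1-e^{-\epsilon}))$, which gives the expansion of $\eta^*$. ∎

**Proof of Theorem 3.** For $x,y\ge0$, let $F_i^{\mathcal M}(x,y)$ be the supremum of $\sum_o(xP_o-yQ_o)_+$ over $i$-round adversaries, where $P,Q$ are the two transcript distributions. Then $\delta_k(\mathcal M,\epsilon)=F_k^{\mathcal M}(1,e^\epsilon)$. Conditioning on the first output gives

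$$F_{i+1}^{\mathcal M}(x,y)=\sup_{q\sim q'}\sum_rF_i^{\mathcal M}\big(x\Pr[\mathcal M(q)=r],\ y\Pr[\mathcal M(q')=r]\big).\tag{10}$$

Define comparison functions by $F_0(x,y)=F_0^{\mathcal M}(x,y)=(x-y)_+$ and, with $p=p(a,h)$,

$$F_{i+1}(x,y)=\frac1\eta\int_0^\eta\max_{0\le h\le a}\Big[p\,F_i(xe^{a-h},y)+(1-p)\,F_i(xe^{-h},y)\Big]da.$$

By induction, all $F_i$ and $F_i^{\mathcal M}$ are convex, positively homogeneous, and 1-Lipschitz in each argument. For fixed $x,y>0$, the function $f(z)=F_i(xz,y)-F_i(x,y)$ is therefore a generator, and

$$\sum_rF_i(xP_r,yQ_r)=F_i(x,y)+D_f(P\|Q),\qquad F_{i+1}(x,y)=F_i(x,y)+\bar c_f(\eta).$$

By Theorem 1, (10) and induction, $F_i^{\mathcal M}\le F_i$ when $\mathcal M=\mathcal M_{DS}^\eta$.

For the lower bound, suppose that $F_i^{\mathcal M_n}(x,y)\ge F_i(x,y)-o(1)(x+y)$ uniformly in $x,y$. Then (10) and Theorem 2 give, for each fixed $x,y>0$,

$$F_{i+1}^{\mathcal M_n}(x,y)\ge F_i(x,y)+L_f(\mathcal M_n)-o(1)\ge F_{i+1}(x,y)-o(1).$$

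The Lipschitz property makes this uniform on the segment $x+y=1$, and homogeneity completes the induction. Evaluating at $(1,e^\epsilon)$ proves the theorem. ∎

**Proof of Theorem 4.** Take $0<\eta'<\eta$ and $y'\in(1/\eta,1/\eta')$. Proposition 3 with $a(y)=\eta'\mathbf 1\{y\le y'\}$ gives $L_f(\mathcal M_n)\ge(1-\beta)c_f(\eta')-o(1)$. Let $\eta'$ increase to $\eta$. Attainment follows from Proposition 1, joint convexity, and (2) with $t=\sqrt\ell$. ∎

## C Proofs for Section 6: Top-$k$ Selection and Instance Optimality

### C.1 Proof of Theorem 5

Write $\Lambda=\log(n/k)$. All limits are those in the statement of the theorem.

**Part 1: Upper bound.** Let $\gamma=k^{-1/3}$, and define $\eta$ by

$$\eta^2\big((\tfrac13+\gamma+\gamma^2)k+1\big)=8\rho.$$

Draw $U_1,\dots,U_k$ independently and uniformly from $[0,1]$. In round $i$, run the exponential mechanism on the remaining candidates. Use the rate $\eta U_i$ if $\sum_{j<i}U_j^2\le(\frac13+\gamma)k$, and the fallback rate $\eta\gamma$ otherwise.

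The rates are independent of the data, and their squares always sum to at most $8\rho$. A round with rate $a$ is $a^2/8$-zCDP [8], and zCDP parameters add under adaptive composition [6]. The mechanism is thus $\rho$-zCDP given the rates, and hence unconditionally by joint convexity.

Before round $i$, let $O_i$ be the sum of the $k-i+1$ largest remaining scores, and let $\tau_i$ be the smallest of these. Put $O_{k+1}=0$. If $r_i$ is selected, then $O_i-O_{i+1}=\max\{q_{r_i},\tau_i\}$. The total error therefore equals $\sum_i(\tau_i-q_{r_i})_+$.

Condition on the earlier rounds. Let $e_i(a)$ be the expected error of $\mathcal M_{EM}^a$ on the remaining scores after clipping them to $\min\{q_r,\tau_i\}$. Clipping can only increase the probability of a candidate below $\tau_i$. Hence, at rate $a$, the mean of $(\tau_i-q_{r_i})_+$ is at most $e_i(a)$. By (3),

$$\int_0^\infty e_i(a)\,da\le\Lambda_i:=\log\frac{n-i+1}{k-i+1}.$$

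A regular round contributes at most $\Lambda_i/\eta$. Since $e_i$ is nonincreasing, a fallback round contributes at most $\Lambda_i/(\eta\gamma)$. By Hoeffding's inequality, a fallback occurs with probability at most $e^{-2\gamma^2k}=o(\gamma)$. The expected error is therefore at most

$$\frac{1+o(1)}\eta\log\binom nk=(1+o(1))\,k\Lambda\sqrt{\frac k{24\rho}}.$$

**Part 2: Lower bound.** Here it is convenient to take $\Delta=1$ and halve the result at the end. Fix $\gamma\in(0,\frac12)$ and set

$$B=\sqrt{6\rho/k},\qquad Y=\frac{3(1-\gamma)\Lambda}{2B}.$$

Let $b$ be the odd function with

$$b(x)=B\min\Big\{\frac{x}{\gamma Y},\sqrt{\frac xY},1\Big\}\quad\text{for }x\ge0.$$

We have $B\to0$, and $b$ has Lipschitz constant $B/(\gamma Y)=o(B^2)$. Put $G(x)=\int_0^xb$. Draw $X_1,\dots,X_n$ independently with density proportional to $e^{-G}$, draw independent uniform signs $V_r$, and let $q=X+V$. The vectors $q$ and $X$ are neighbors.

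For a set $S$ of candidates, define

$$\Psi(S)=\sum_{r\in S}\Big(b(X_r)V_r-\tfrac12b(X_r)^2\Big).$$

Since $V$ is independent of $(X,\mathcal M(X))$ and $\cosh x\le e^{x^2/2}$, we have $\mathbb E[e^{\Psi(\mathcal M(X))}]\le1$. Apply the inequality

$$\mathrm{KL}(P\|Q)\ge\mathbb E_P[\Psi]-\mathbb E_Q[e^\Psi]+1$$

to $P=\mathcal M(q)$ and $Q=\mathcal M(X)$, and average over $(X,V)$. As $\rho$-zCDP bounds this divergence by $\rho$, we get $\mathbb E[\Psi(\mathcal M(q))]\le\rho$.

By Bayes' rule, uniformly in $q$ and $r$,

$$\mathbb E[V_r\mid q]=\tanh\frac{G(q_r+1)-G(q_r-1)}2=b(q_r)+o(B^2).$$

Also $b(X_r)=b(q_r)+o(B^2)$. Given $q$, the $r$th summand of $\Psi$ thus has mean $\frac12b(q_r)^2+o(B^2)$.

Let $\phi(x)=\min\{x_+,Y\}$. For every real $x$ we have $b(x)^2\ge B^2(\phi(x)/Y-\gamma^2)$. Consequently,

$$\mathbb E\sum_{r\in\mathcal M(q)}\phi(q_r)\le kY\Big(\frac{2\rho}{kB^2}+\gamma^2+o(1)\Big)=kY\Big(\frac13+\gamma^2+o(1)\Big).\tag{11}$$

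Next, $G(Y)\le\frac23BY=(1-\gamma)\Lambda$ and $\int e^{-G}\le2(Y+1/B)$. Therefore

$$\Pr[q_r\ge Y]\ge\frac12\Pr[X_r\ge Y]\ge\frac{e^{-G(Y)}}{4(BY+1)}\ge\frac kn\cdot\frac{e^{\gamma\Lambda}}{6\Lambda+4}.$$

The last factor tends to infinity. By Chebyshev's inequality, at least $k$ scores are at least $Y$ with probability $1-o(1)$.

Both $\phi(x)$ and $x-\phi(x)$ are nondecreasing. The error of any set under the scores $q_r$ is thus at least its error under the scores $\phi(q_r)$. By (11), the expected error is at least

$$kY\Big(\frac23-\gamma^2-o(1)\Big)=(1-\gamma)\Big(1-\frac32\gamma^2-o(1)\Big)\,k\Lambda\sqrt{\frac k{6\rho}}.$$

Let $\gamma\to0$, and halve the result to return to $2\Delta=1$. ∎

### C.2 Proof of Theorem 6

Rescale the generators so that every $\kappa_f=1$. They now form a pointwise bounded family, so all estimates below are uniform in $f$. In particular, $\sup_fc_f(\gamma)\to0$ as $\gamma\to0$.

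The loss $\lambda$ is uniformly continuous and has a limit $\lambda(\infty)$. We can therefore choose $\gamma\le\zeta/10$, with $1/\gamma$ an integer, such that

$$\sup_fc_f(\gamma)\le\frac\zeta8,\qquad\sup_{y\ge0}\,[\lambda(y+3\gamma)-\lambda(y)]\le\frac\zeta4,\qquad\lambda(\infty)-\lambda\Big(\frac1\gamma-3\gamma\Big)\le\frac\zeta4 .\tag{12}$$

Set $J=\gamma^{-2}$, $y_j=j\gamma$, $\theta=\gamma^4/100$ and $\omega=\gamma-\gamma^3$. We call $(q_*-q_r)/\ell$ the *depth* of candidate $r$, and extend $g_q$ by zero to negative arguments.

**Step 1: Estimating the profile.** Fix a finite set $\mathcal G$ of sequences $0=g_0<g_1<\dots<g_J=1$ such that every nondecreasing sequence with these endpoints is within $\theta$, coordinatewise, of a member of $\mathcal G$. Say that $g$ *fits $q$ with slack $\sigma\ge0$* if

$$g_q(y_j+\sigma)\ge g_j-\sigma\quad(0\le j<J),\qquad g_q(y_j-\sigma)\le g_j+\sigma\quad(0<j\le J).$$

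Let $\sigma(q,g)$ be the infimum of such slacks. For each $q$, some $g\in\mathcal G$ has $\sigma(q,g)\le\theta$. Between neighbors, every depth changes by at most $1/\ell$, and hence so does $\sigma(q,g)$.

The first stage of $\mathcal M^*$ selects $g\in\mathcal G$ with probability proportional to $e^{-\sqrt\ell\,\sigma(q,g)}$. It also computes $\hat q$ by adding Laplace noise of scale $\sqrt\ell$ to $q_*$. This stage is $O(\ell^{-1/2})$-differentially private. With probability $1-o(1)$, uniformly in $q$, its outcome is *good*, meaning that $g$ fits $q$ with slack $2\theta$ and $|\hat q-q_*|\le\theta\ell$.

**Step 2: The options.** For $1\le j\le J$, define

$$b_j=\frac{g_j-g_{j-1}}\omega,\qquad a_j=\max\{b_j,\gamma\},\qquad\tau_j=\hat q-(y_j-4\theta)\ell .$$

*Option $j$* returns $r$ with probability proportional to the weight

$$\begin{cases}e^{a_j(q_r-\tau_j)}&\text{if }q_r\ge\tau_j,\\ e^{(q_r-\tau_j)/\theta}&\text{if }q_r<\tau_j.\end{cases}$$

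*Option $\infty$* returns a uniformly random candidate, and we put $y_\infty=\infty$. Since $a_j\le1/\theta$, every option is $(1/\theta)$-differentially private for any fixed first-stage outcome.

Suppose the outcome is good for $q$. We claim that option $j$ gives probability $o(1)$ to the set $S=\{r:q_r\le\tau_j+1\}$. The depth of $\tau_j$ lies in $[y_j-5\theta,\ y_j-3\theta]$, which gives the following two bounds.

- At least $n^{g_{j-1}-2\theta}$ candidates have depth at most $y_{j-1}+2\theta$. Each has weight at least $n^{a_j(\gamma-7\theta)}$, and
 $$a_j(\gamma-7\theta)=a_j\omega+a_j(\gamma^3-7\theta)\ge g_j-g_{j-1}+93\theta.$$
 The total weight is therefore at least $n^{g_j+91\theta}$.
- At most $n^{g_j+2\theta}$ members of $S$ have depth at most $y_j-2\theta$, and each has weight at most $e^{a_j}$. All other members lie at least $\theta\ell$ below $\tau_j$, so each has weight at most $1/n$.

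This proves the claim. In particular, the error of option $j$ is at most $y_j\ell$ with probability $1-o(1)$.

On a neighboring input, $S$ also has probability $o(1)$, because likelihood ratios are bounded. Outside $S$, both scores exceed $\tau_j$, so the ratios lie in an interval $[z,ze^{a_j}]$. Conditioning both distributions on the complement of $S$ changes their divergence by $o(1)$. By Proposition 1, the divergence of option $j$ between $q$ and any neighbor is at most $c_f(a_j)+o(1)$.

**Step 3: Drawing an option.** For each $g$, let $\mu^g$ be a distribution on the options that solves

$$\text{minimize }\sum_j\mu_j\lambda(y_j)\quad\text{subject to }\sum_{j\le J}\mu_jc_f(a_j)\le1-\frac\zeta4\ \text{ for all }f.\tag{13}$$

The feasible set is nonempty and compact, and does not depend on $n$. Write $\mathrm{val}(g)$ for the minimum. The second stage of $\mathcal M^*$ draws an option from $\mu^g$ and runs it.

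To bound the privacy loss, release the first-stage outcome and the option as well. The first stage multiplies each likelihood ratio by $1+o(1)$, and all ratios stay in a fixed compact interval. Outcomes that are not good for $q$ have probability $o(1)$ on both $q$ and its neighbor. Step 2 therefore gives

$$L_f(\mathcal M^*)\le1-\zeta/4+o(1),$$

so $\mathcal M^*$ meets the requirement for large $n$. Step 2 also gives, uniformly in $q$,

$$R(\mathcal M^*,q)\le\max\{\mathrm{val}(g):g\text{ fits }q\text{ with slack }2\theta\}+o(1).\tag{14}$$

**Step 4: A prior on similar vectors.** Fix $q$, and let $g$ attain the maximum in (14). Put $Y=J\omega=1/\gamma-\gamma$. Let $b^0$ equal $b_j$ on the $j$th step $[Y-j\omega,\ Y-(j-1)\omega)$, and extend the first step to infinity. Then $\int_0^Yb^0=1$.

Choose a Lipschitz function $b\ge b^0$ that equals $b_1$ on $[Y,\infty)$ and satisfies $\int(b-b^0)\le\theta\min\{1,b_1\}$. In the notation of Lemma 1,

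$$Y-\theta\le x_*\le Y,\qquad g_j-\theta\le1-G(Y-j\omega)\le g_j .$$

Draw $\tilde q$ from the prior of that lemma. There are only finitely many such priors, one for each $g$, so the estimates that follow are uniform in $q$.

Let $\tilde y_j=\tilde q_*/\ell-Y+j\omega$. By Lemma 1(a), with probability $1-o(1)$,

$$|\tilde q_*/\ell-Y|\le2\theta,\qquad|\tilde y_j-y_j|\le2\gamma,\qquad|g_{\tilde q}(\tilde y_j)-g_j|\le2\theta\quad(1\le j\le J).\tag{15}$$

Given $y\in[0,1/\zeta]$, choose $1\le j<J$ with $y+2\gamma\le y_j\le y+3\gamma$. On the event (15),

$$g_q(y)\le g_j+2\theta\le g_{\tilde q}(y+5\gamma)+4\theta,\qquad g_{\tilde q}(y)\le g_j+2\theta\le g_q(y+4\gamma)+4\theta .$$

Thus $\tilde q$ is $\zeta$-similar to $q$ on this event.

**Step 5: Comparing with a competitor.** Let $\mathcal M$ meet the requirement, and let $\xi=\tilde q_{\mathcal M(\tilde q)}/\ell$. Assign the label $\infty$ if $\xi<\gamma$, and otherwise the index of the step containing $\xi$. Let $\mu$ be the law of this label.

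By Lemma 1(b), $\sum_{j\le J}\mu_jc_f(b_j)\le1+o(1)$. Since $c_f(a_j)\le c_f(b_j)+c_f(\gamma)$, (12) gives

$$\sum_{j\le J}\mu_jc_f(a_j)\le1+\zeta/4$$

for large $n$. Moving a fraction $\zeta/2$ of all the mass to option $\infty$ makes $\mu$ feasible for (13). Hence

$$\mathrm{val}(g)\le\sum_j\mu_j\lambda(y_j)+\zeta/2.$$

On the event (15), a label $j\le J$ implies $\mathcal E(\mathcal M,\tilde q)/\ell\ge y_j-3\gamma$. The label $\infty$ implies $\mathcal E(\mathcal M,\tilde q)/\ell\ge1/\gamma-3\gamma$. By (12),

$$\sum_j\mu_j\lambda(y_j)\le\mathbb E_{\tilde q}[R(\mathcal M,\tilde q)]+\zeta/4+o(1).$$

Combining the last two displays with (14) gives

$$R(\mathcal M^*,q)\le\mathbb E_{\tilde q}[R(\mathcal M,\tilde q)]+3\zeta/4+o(1).$$

Risks lie in $[0,1]$, and $\tilde q$ is $\zeta$-similar to $q$ with probability $1-o(1)$. For large $n$, some similar $\tilde q$ therefore satisfies $R(\mathcal M^*,q)\le R(\mathcal M,\tilde q)+\zeta$. ∎
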